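# Flat tolls and private information in Bayesian routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a transportation network is random, the classical way to induce the system optimum is to let tolls follow the state. We ask when the same flow can be induced by *flat* tolls, fixed before the state is drawn, together with private path recommendations. We consider one origin-destination pair, known congestion functions, and random free-flow delays that are independent across links. We characterize the networks and classes of congestion functions for which optimality is always achievable. Either the network is a chain of blocks with at most two paths each, or the congestion functions are monomials of a common degree and the network excludes two minors, with five and six links. The recommendations do not depend on the prior, and the tolls can be taken non-negative on acyclic networks. If independence is dropped, only the networks with at most two paths remain. Finally, for monomials of a common degree, the same excluded minors guarantee that no tolls are needed when all paths have equal expected free-flow delay. For acyclic networks and degree greater than one, this condition is also necessary.

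**Index Terms.** Information design, Bayesian routing games, congestion pricing, network topology.

## I. Introduction

In a routing game, a continuum of users crosses a congested network and each user looks for a fastest path [1]. The resulting equilibrium usually fails to minimize the total travel time, and marginal cost tolls remove the inefficiency [2]. If the network state is random, however, these tolls are random too, so the price of a trip cannot be posted in advance. A planner who observes the state has a second instrument, which is to choose what each user learns about it. This paper determines when information can do all of the real-time work, so that prices never have to move.

Private signals were shown to reduce congestion in [3], [4], and their computation is addressed in [5]. Cianfanelli, Ambrogio and Como [6] ask when they induce the system optimum exactly. For two parallel links with affine delays, they give moment conditions under a restriction on the support of the prior. They also show by direct integration that independent uniform free-flow delays on $[0,1]$ yield optimality for all slopes. The moment conditions are extended to parallel networks in [7], and to networks with injective link-path incidence matrix in [8]. The latter result assumes affine delays and an optimum that uses every path in every state.

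Flat and state-dependent tolls are compared in [9], [10] for given information regimes. In [11], public signals are combined with tolls that depend on the signal, and signal-independent incentives are proposed as a further problem. In deterministic games, tolls that are optimal for every demand exist precisely for shifted monomials of a common degree [12], the form used by the Bureau of Public Roads (BPR). Topological characterizations are known for Braess' paradox [13], for its informational version [14], and for the optimality of full disclosure among public signals [15].

Here we combine flat tolls with private recommendations. Our main result, Theorem 1, assumes one origin-destination pair and independent free-flow delays. It identifies all the networks and classes of congestion functions for which the two instruments always achieve optimality. For BPR delays the answer is given by two excluded minors. The planner then splits users at each node in proportion to the optimal flow, and charges the toll of [12] evaluated at the mean free-flow delays. No condition on the support or on the variance of the prior is needed. Whenever the characterization fails, there is a game in which no choice of flat tolls and private signals is optimal.

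Two further results explain the role of the two-link case in [6]. Theorem 2 shows that, if arbitrary correlations are allowed, optimality is guaranteed only on networks with at most two paths. Theorem 3 returns to the problem without tolls. For BPR delays and networks without the two minors, it extends the uniform example of [6] to every independent prior with equal expected free-flow delay on all paths, and it bounds the loss when these expectations differ. For acyclic networks and degree greater than one, no larger class of networks has this property.

Section II introduces the model and the problem. Section III contains the results, and Section IV lists some open questions. The graph-theoretic arguments and the counterexamples are in the Appendix.

### A. Notation

The transpose of a vector $x$ is $x^\top$, and $\Delta_{\mathcal P}$ is the set of probability vectors on a finite set $\mathcal P$. For a set of indices $S$, we write $x(S)=\sum_{e\in S}x_e$. Paths are simple and directed, and are identified with their sets of links.

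## II. Model and problem formulation

Section II-A describes the routing game, and Section II-B the instruments of the planner.

### A. Model

A network is a finite directed multigraph $\mathcal G=(\mathcal N,\mathcal E)$ with an origin $o$ and a destination $d\neq o$ reachable from $o$. Let $\mathcal P$ be the set of $o$-$d$ paths, and let $A$ be the link-path incidence matrix, with columns $A_P$. A unit mass of users travels from $o$ to $d$, so the set of flows is $\mathcal F=\{Az:z\in\Delta_{\mathcal P}\}$.

A *congestion function* is a continuous map $\ell:\mathbb R_+\to\mathbb R_+$ with $\ell(0)=0$ that is twice continuously differentiable on $(0,\infty)$, with $\ell'>0$ and $x\ell'(x)$ strictly increasing. Examples are $x^p$ with $p>0$ and positive combinations of such terms. Since $\ell'$ is integrable at zero, $x\ell'(x)$ extends continuously by $0$ at $x=0$.

Fix a non-empty class $\mathcal L$ of congestion functions. We call $\mathcal L$ *monomial of degree* $p$ if all its members are multiples of $x^p$ on $[0,1]$.

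A *game on* $(\mathcal G,\mathcal L)$ has delay functions
$$\tau_e=b_e+a_e\ell_e(f_e),\qquad a_e>0,\quad \ell_e\in\mathcal L .$$
The slopes $a_e$ are known. The vector $b$ of free-flow delays is a non-negative integrable random variable on a probability space $(\Theta,\mathcal A,\mathbb P)$, with mean $\bar b$. This space may also carry any randomization used by the planner. The prior is *independent* if the entries of $b$ are mutually independent.

The cost of path $P$ is $c_P=\tau(P)$, and the total travel time is $T(f,b)=\sum_e f_e\tau_e$. The *system optimum* $f^*=f^*(b)$ minimizes $T(\cdot,b)$ over $\mathcal F$ in every state. The externality and the marginal cost of link $e$ are
$$\xi_e=a_ef_e\ell_e'(f_e),\qquad m_e=\tau_e+\xi_e .$$
For a monomial class of degree $p$,
$$\tau_e=\frac{m_e+p\,b_e}{p+1}.\tag{1}$$

We also need the deterministic user equilibrium with free-flow delays $x\in\mathbb R_+^{\mathcal E}$, namely
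$$f^W(x)=\arg\min_{f\in\mathcal F}\sum_{e}\int_0^{f_e}\big(x_e+a_e\ell_e(u)\big)\,du .\tag{2}$$
The following facts are standard [2]. By strict convexity, $f^W(x)$ is unique and continuous in $x$. Its support is acyclic, since removing flow around a cycle lowers the objective. A flow $f=Az$ equals $f^W(x)$ if and only if $z$ uses only shortest paths for the lengths $x_e+a_e\ell_e(f_e)$. The same statements hold for $f^*(b)$, with lengths $m_e$.

A flow $f$ with acyclic support has a *proportional decomposition* $z(f)\in\Delta_{\mathcal P}$, given by
$$z_P(f)=\prod_{e\in P}\frac{f_e}{\text{total flow leaving the tail of }e},$$
with $0/0=0$. It satisfies $Az(f)=f$.

### B. Problem formulation

The planner announces a *flat toll* $t\in\mathbb R^{\mathcal E}$ and a measurable policy $\pi:\Theta\to\Delta_{\mathcal P}$. In state $\theta$, a fraction $\pi_P(\theta)$ of the users is privately advised to take path $P$. Tolls are measured in time units and are transfers, so they do not enter $T$. If $\mathbb E[\pi_P]>0$, the posterior expectation after recommendation $P$ is
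$$\mathbb E_P[X]=\frac{\mathbb E[\pi_PX]}{\mathbb E[\pi_P]} .$$

**Definition 1 (Obedience).** A policy $\pi$ is *obedient under* $t$ if, with costs evaluated at the flow $A\pi$,
$$\mathbb E\big[\pi_P\,\big(c_Q+t(Q)-c_P-t(P)\big)\big]\ge0\qquad\forall P,Q\in\mathcal P.\tag{3}$$

By the revelation principle [16], [8], the equilibrium flow of any signal policy is also the flow of an obedient policy. Moreover, the equilibria of a given policy minimize a potential that is strictly convex in the link flows [6, Proposition 1], and flat tolls only add a linear term to it. Hence $A\pi$ is the only equilibrium flow of an obedient policy.

**Problem 1.** Call a game *implementable* if there are a flat toll $t$ and a policy $\pi$, obedient under $t$, with $A\pi=f^*$ almost surely. Find the pairs $(\mathcal G,\mathcal L)$ on which every game with independent prior is implementable.

**Remark 1.** Both instruments are needed. Information alone cannot make an inefficient deterministic game optimal. Flat tolls with *public* signals fail already in the uniform example of [6].

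To see this, take two links with $\tau_e=b_e+2f_e$ and $b$ uniform on $[0,1]^2$. Put $x=b_1-b_2$ and $f_1=1/2-y$. Then $\mathbb E[T]=3/2+\mathbb E[y(4y-x)]$, and the optimum $y=x/8$ has cost $3/2-1/96$. A public signal with posterior mean $\hat x\in[-1,1]$ and a toll difference $u=t_1-t_2$ give $y=(\hat x+u)/4$, truncated to $[-1/2,1/2]$. If $|u|\le1$, then $\mathbb E[y(4y-\hat x)]=u^2/4$. If $|u|>1$, then $y$ and $4y-\hat x$ have the same sign. The cost is therefore never below $3/2$, which is its value with no information.

All our negative results rest on the next inequality, a form of Rochet's cyclic monotonicity [17].

**Lemma 1.** *Let $\pi$ be obedient under some flat toll. Let $(P,Q,R,S)$ be paths with $A_Q-A_P=A_R-A_S$, where $P$ and $R$ are recommended with positive probability. Then*
$$\mathbb E_P[c_Q-c_P]\ \ge\ \mathbb E_R[c_Q-c_P].\tag{4}$$

*Proof.* Applying (3) to $(P,Q)$ and to $(R,S)$ gives
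$$\mathbb E_P[c_Q-c_P]\ge t(P)-t(Q)=t(S)-t(R)\ge\mathbb E_R[c_R-c_S].$$
The claim follows because $c_R-c_S=c_Q-c_P$. ∎

## III. Information design on general networks

Section III-A introduces the relevant topologies, and Section III-B solves Problem 1. We then drop independence in Section III-C and tolls in Section III-D.

### A. Network topologies

A *subnetwork* is the union of a non-empty set of $o$-$d$ paths. In an acyclic subnetwork, the nodes that lie on all paths are its *cut nodes*. They divide it into *blocks* connected in series, and we regard each block as a network. Two links of a block *cross* if the block has four paths that contain, respectively, both links, only the first, only the second, and neither.

**Definition 2 (Minor).** A network is a *minor* of $\mathcal G$ if it can be obtained from an acyclic subnetwork of $\mathcal G$ by repeatedly contracting a link that is the only one entering its head or the only one leaving its tail.

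These are the usual butterfly contractions. They preserve acyclicity and induce a bijection between the sets of $o$-$d$ paths. Three networks will play a role.

- $\mathcal H_1$ consists of three parallel links.
- $\mathcal H_2$ has links $1,2$ from $o$ to a node $v$, links $3,4$ from $v$ to $d$, and link $5$ from $o$ to $d$. Its paths are denoted $13,14,23,24,5$.
- $\mathcal H_3$ is the Wheatstone network with an additional direct link. Its links are $(o,u),(o,w),(u,w),(u,d),(w,d),(o,d)$.

**Lemma 2.** *Let $\mathcal B$ be a block of an acyclic subnetwork of $\mathcal G$.*

*(a) If $\mathcal B$ has at least three paths, then $\mathcal H_1$ is a minor of $\mathcal G$.*

*(b) If two links of $\mathcal B$ cross, then $\mathcal H_2$ or $\mathcal H_3$ is a minor of $\mathcal G$.*

*Moreover, if $\mathcal H_1$ is not a minor of $\mathcal G$, then the union of all $o$-$d$ paths is acyclic and each of its blocks has at most two paths.*

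*Proof.* See the Appendix. ∎

### B. Independent prior

The key fact is that, without $\mathcal H_2$ and $\mathcal H_3$, slowing a link moves every *path* flow in a predictable direction. The proof uses laminar families, which were applied to extension-parallel networks in [18].

**Lemma 3.** *Assume that neither $\mathcal H_2$ nor $\mathcal H_3$ is a minor of $\mathcal G$. Then $z_P(f^W(x))$ is non-increasing in $x_e$ if $e\in P$, and non-decreasing in $x_e$ if $e\notin P$.*

*Proof.* Let $x$ and $\tilde x$ differ only in that $\tilde x_e>x_e$. Write $f=f^W(x)$ and $\tilde f=f^W(\tilde x)$.

Suppose first that the union of the two supports is acyclic. Both flows solve (2) on this subnetwork, where the program separates over the blocks. If $e$ is not in the subnetwork, then $f=\tilde f$. Otherwise the flows agree outside the block containing $e$. The proportional decomposition is a product over the blocks, so it suffices to work in that block. By Lemma 2, no two of its links cross.

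Let $\delta=z(\tilde f)-z(f)$, and fix a path $P$ with $\delta_P>0$. For each link $l$, let $\mathcal S_l$ be the set of paths that contain $l$ if $l\notin P$, and the set of paths that avoid $l$ if $l\in P$. Since the entries of $\delta$ sum to zero,
$$\delta(\mathcal S_l)=\begin{cases}\tilde f_l-f_l&\text{if } l\notin P,\\ f_l-\tilde f_l&\text{if } l\in P.\end{cases}\tag{5}$$
No $\mathcal S_l$ contains $P$. If two of these sets intersected without being nested, the corresponding links would cross. The family is thus laminar, and remains so after we add the set $\mathcal S$ of all paths other than $P$ and the singletons of $\mathcal S$.

We have $\delta(\mathcal S)=-\delta_P<0$. A member of the family with at least two elements is partitioned by the maximal members that it properly contains. If its $\delta$-sum is negative, so is that of one of the parts. Descending from $\mathcal S$ in this way, we reach a path $Q$ such that every member containing $Q$ has negative $\delta$-sum. In particular $\delta_Q<0$, and (5) gives
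$$\tilde f_l>f_l\ \ \text{for } l\in P\setminus Q,\qquad \tilde f_l<f_l\ \ \text{for } l\in Q\setminus P.\tag{6}$$

Path $Q$ is used at $x$, and path $P$ is used at $\tilde x$. The length of $P$ minus the length of $Q$ is therefore non-negative at $x$ and non-positive at $\tilde x$. By (6), the congestion part of this difference has strictly increased. Its free-flow part must then have decreased, which means $e\in Q\setminus P$.

Thus $\delta_P>0$ implies $e\notin P$. Exchanging the roles of the two flows, $\delta_P<0$ implies $e\in P$. This is the required comparison between $x$ and $\tilde x$.

For the general case, fix all the entries of $x$ except $x_e=u$. Let $\psi(u)$ be $z_P(f^W(x))$ if $e\notin P$, and its negative if $e\in P$. By continuity, the support of the equilibrium at any $v$ close to $u$ contains the support at $u$, so their union is acyclic. Hence $(\psi(v)-\psi(u))(v-u)\ge0$ for all $v$ near $u$.

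Given $u_1<u_2$, let $w=\sup\{v\in[u_1,u_2]:\psi(v)\ge\psi(u_1)\}$. The local property at $w$ gives first $\psi(w)\ge\psi(u_1)$ and then $w=u_2$. So $\psi$ is non-decreasing. ∎

Under an independent prior, a recommendation is therefore good news about each link on the recommended path and bad news about every other link. This allows the planner to damp the reaction of the users to the state by any factor.

**Proposition 1.** *Assume that neither $\mathcal H_2$ nor $\mathcal H_3$ is a minor of $\mathcal G$, and that the prior is independent. For every $s\in[0,1]$ and $y\in\mathbb R_+^{\mathcal E}$, the policy*
$$\pi=z\big(f^W(y+sb)\big)$$
*is obedient under the flat toll $t=y-(1-s)\bar b$.*

*Proof.* Let $f=A\pi$ and $\lambda_e=y_e+sb_e+a_e\ell_e(f_e)$. Then
$$\tau_e+t_e=\lambda_e+(1-s)(b_e-\bar b_e).$$
In every state, $\pi$ uses only shortest paths for $\lambda$. The left-hand side of (3) is thus at least
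$$(1-s)\Big(\sum_{e\in Q\setminus P}\operatorname{Cov}(\pi_P,b_e)-\sum_{e\in P\setminus Q}\operatorname{Cov}(\pi_P,b_e)\Big).$$
Let $\pi_P^e$ be the value of $\pi_P$ when $b_e$ is replaced by $\bar b_e$. It is independent of $b_e$, so
$$\operatorname{Cov}(\pi_P,b_e)=\mathbb E\big[(\pi_P-\pi_P^e)(b_e-\bar b_e)\big].$$
By Lemma 3, this is non-negative if $e\notin P$ and non-positive if $e\in P$. ∎

We can now state the main result.

**Theorem 1.** *Every game on $(\mathcal G,\mathcal L)$ with independent prior is implementable if and only if at least one of the following holds:*

*(i) $\mathcal H_1$ is not a minor of $\mathcal G$;*

*(ii) $\mathcal L$ is monomial of some degree $p$, and neither $\mathcal H_2$ nor $\mathcal H_3$ is a minor of $\mathcal G$.*

*In both cases one can use the policy $\pi=z(f^*)$. A suitable toll in case (i) is the expected externality at the optimum. In case (ii) it is*
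$$t_e=-\frac{p}{p+1}\,\bar b_e .\tag{7}$$
*If $\mathcal G$ is acyclic, the toll can be chosen non-negative.*

*Proof.* Assume (ii). Then $m_e/(p+1)=b_e/(p+1)+a_e\ell_e(f_e)$, so $f^*(b)=f^W(b/(p+1))$. Proposition 1 with $y=0$ and $s=1/(p+1)$ gives obedience under (7).

Assume (i). By Lemma 2, the paths form a chain of blocks with at most two paths each. Let $t_e=\mathbb E[\xi_e]$, evaluated at $f^*$. Consider a block with paths $P,Q$, and let $y$ be the optimal flow on $P$. The difference $\xi(P)-\xi(Q)$ is a deterministic increasing function $\psi(y)$, and
$$c_Q+t(Q)-c_P-t(P)=m(Q)-m(P)+\psi(y)-\mathbb E[\psi(y)].$$
Optimality gives $y\,(m(Q)-m(P))\ge0$, and $\operatorname{Cov}(y,\psi(y))\ge0$. So (3) holds within each block. The optimal flows of different blocks are independent and $\pi$ is a product. Hence each constraint (3) on $\mathcal G$ is a non-negative combination of constraints within blocks.

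If $\mathcal G$ is acyclic, number its nodes increasingly along the links by a function $r$. Adding
$$M\big(r(\text{head of }e)-r(\text{tail of }e)\big)\tag{8}$$
to each $t_e$ changes all path tolls by the same constant, and makes $t\ge0$ for large $M$.

Necessity is proved in the Appendix. ∎

**Remark 2.** An acyclic network has neither $\mathcal H_2$ nor $\mathcal H_3$ as a minor if and only if no two links in one of its blocks cross. This can be checked in polynomial time by reachability tests. One direction is Lemma 2. For the other, the absence of crossing links passes to the blocks of subnetworks and is all that Lemma 3 uses. All monomial games with independent prior are then implementable, and Theorem 1 excludes the two minors.

Examples are parallel and extension-parallel networks, the Wheatstone network, a highway with any number of successive exits onto a parallel road, and series compositions of these. Since $\mathcal H_2$ is series-parallel and the Wheatstone network is not, this class is incomparable with the series-parallel class that arises in [13], [15].

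**Remark 3.** In case (ii), the policy does not depend on the prior and the toll (7) does not depend on the slopes. Conditioning on $a$ shows that the same scheme is optimal when the slopes are positive integrable random variables observed by the planner. They may be arbitrarily correlated with each other, provided that $a$ is independent of $b$.

### C. Arbitrary prior

With correlated delays, a recommendation can reveal that a competing link is fast. The next result shows that flat tolls can always compensate for this only when there is essentially one binary choice.

**Theorem 2.** *For any class $\mathcal L$, every game on $(\mathcal G,\mathcal L)$ with arbitrary prior is implementable if and only if $\mathcal G$ has at most two $o$-$d$ paths.*

*Proof.* With at most two paths, case (i) of Theorem 1 applies and at most one block offers a choice. Its proof used independence only across blocks. The converse is proved in the Appendix. ∎

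### D. Independent prior and no tolls

We finally set $t=0$, as in [6]. Define the spread of the expected free-flow delays by
$$D=\max_{P\in\mathcal P}\bar b(P)-\min_{P\in\mathcal P}\bar b(P).$$

**Theorem 3.** *Let $\mathcal L$ be monomial of degree $p$, and consider games with independent prior and no tolls.*

*(a) If neither $\mathcal H_2$ nor $\mathcal H_3$ is a minor of $\mathcal G$, then every game has an obedient policy $\pi$ such that, in every state,*
$$T(A\pi,b)\le T(f^*,b)+pD .$$
*In particular, information alone induces the system optimum if $D=0$.*

*(b) Let $\mathcal G$ be acyclic. If $\mathcal H_3$ is a minor of $\mathcal G$, or if $p>1$ and $\mathcal H_2$ is a minor of $\mathcal G$, then there is a game with $D=0$ in which no obedient policy induces the system optimum.*

*Proof.* For (a), apply Proposition 1 with $s=1/(p+1)$ and $y=(1-s)\bar b$, so that $t=0$. By (2), the resulting flow $f$ minimizes $T(f,b)+p\,\bar b^\top f$ over $\mathcal F$. Therefore
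$$T(f,b)-T(f^*,b)\le p\,\bar b^\top(f^*-f)\le pD.$$
Part (b) is proved in the Appendix. ∎

For positive slopes, [6, Theorem 3] is the case of part (a) with two links, $p=1$ and uniform prior. Uniformity thus plays no role in that result, since independence and equal means suffice. Unlike the conditions of [8], part (a) allows nonlinear delays and optima that leave paths unused. For the customary BPR degree $p=4$, parts (a) and (b) give an exact characterization among acyclic networks.

## IV. Conclusion

We have determined when private recommendations allow flat tolls to match state-dependent pricing in all games with a given network and class of congestion functions. With one origin-destination pair and independent free-flow delays, networks fall into three groups. Chains of binary choices work for every class. The other networks without $\mathcal H_2$ and $\mathcal H_3$ work exactly for monomials of a common degree. The remaining networks work for no class.

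Theorem 3 leaves open whether $\mathcal H_2$ is an obstruction without tolls when $p\le1$, which includes affine delays. It would also be interesting to extend Theorem 1 to several origin-destination pairs, and to flat tolls that differ across users.

## Appendix

### Proof of Lemma 2

Keep a single path in each of the other blocks and contract it. We may then assume that $\mathcal B$ joins $o$ to $d$. It has no other cut node. There are two cases.

*Case 1: some node $v$ has at least two paths from $o$ and at least two paths to $d$.* Moving $v$ backwards while it has a single entering link, we may assume that two links $e_1,e_2$ enter $v$. Move forward from $v$ to the first node $w$, possibly $v$ itself, that has two leaving links $e_3,e_4$. Let $I$ be the segment from $v$ to $w$. Every path that meets $I$ visits $w$, which is not a cut node, so some path avoids $I$.

Let $U$ be the set of nodes not reachable from $v$, and let $V$ be the set of nodes outside $U$ and $I$. The path that avoids $I$ contains a link $e_5$ from $U$ to $V$. By acyclicity, the tails of $e_1,e_2$ are in $U$ and the heads of $e_3,e_4$ are in $V$. Also, $U$ is closed under predecessors and $V$ under successors. Hence $U$ is spanned by a tree directed away from $o$, and $V$ by a tree directed towards $d$.

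These trees complete $e_5$ and the four segments $e_iIe_j$, with $i\in\{1,2\}$ and $j\in\{3,4\}$, to five paths. In their union, contracting $I$ and the tree links gives $\mathcal H_2$. If we omit the two paths through $e_4$ and also contract $e_3$, we get $\mathcal H_1$. This proves (a) and (b) in Case 1.

*Case 2: there is no such node.* Let $U$ be the set of nodes with a unique path from $o$, and let $V$ be its complement. Under the hypothesis of (a) or (b), $d\in V$. Each node of $V$ has a unique path to $d$. Thus $U$ induces a tree directed away from $o$, $V$ induces a tree directed towards $d$, and no link goes from $V$ to $U$. Each path contains exactly one link from $U$ to $V$ and is determined by it. Keeping three paths and contracting their tree links gives $\mathcal H_1$, which proves (a).

A link from $U$ to $V$ lies on a single path, so it crosses no link. Two links of the same tree have nested or disjoint sets of paths. A crossing pair therefore has one link in each tree. Keep four paths that witness the crossing, and contract all the other tree links. The pair becomes $(o,u),(w,d)$, and the four links from $U$ to $V$ become $(u,w),(u,d),(o,w),(o,d)$. This is $\mathcal H_3$, which proves (b).

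For the last statement, let $\mathcal K$ be a maximal acyclic subnetwork. By (a), each of its blocks is a link or a pair of internally disjoint paths. Suppose that a path $R$ is not contained in $\mathcal K$. Cut $R$ at the nodes of $\mathcal K$. Each piece is a link of $\mathcal K$ or a detour outside it. Every detour goes backwards, in the sense that its last node precedes its first node in $\mathcal K$. Otherwise we could add it to $\mathcal K$ without creating a cycle.

Let the first detour go from $u$ to $w$. The node $w$ precedes $u$ but is not on the part of $R$ from $o$ to $u$, which lies in $\mathcal K$. By the form of the blocks, there is a cut node $c$ that comes strictly after $w$ and no later than $u$. The path $R$ has already visited $c$. It must visit $c$ again to get from $w$ to $d$, because links of $\mathcal K$ cannot skip $c$ and detours go backwards. This contradicts the simplicity of $R$. ∎

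### Lifting counterexamples from minors

A *test instance* is a game on an acyclic network with finitely many states, all of positive probability, in which we allow zero slopes and negative free-flow delays. A policy is *optimal* if its flow minimizes $T$ in every state. By convexity, this holds if and only if it uses only paths of minimum marginal cost. All optimal policies give the same flow on links with positive slope.

**Lemma 4.** *Consider a test instance with class $\mathcal L$ on a minor $\mathcal H$ of $\mathcal G$.*

*(a) If $b\ge0$ and every optimal policy violates some inequality (4), then some game on $(\mathcal G,\mathcal L)$ is not implementable.*

*(b) If $\mathcal G$ is acyclic, $\bar b=0$, and no optimal policy is obedient under $t=0$, then some game on $(\mathcal G,\mathcal L)$ has $D=0$ and no policy that is obedient under $t=0$ induces its optimum.*

*In both cases, independence of the prior is preserved.*

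*Proof.* Let $\mathcal K$ be the subnetwork that contracts to $\mathcal H$. For $\varepsilon>0$, define delays on $\mathcal G$ as follows.

- The links of $\mathcal H$ keep their data, with slopes increased by $\varepsilon$.
- The contracted links have $b_e=0$ and slope $\varepsilon$.
- The links outside $\mathcal K$ have $b_e=0$ and slope $1/\varepsilon$.

The last two groups use any fixed member of $\mathcal L$.

Suppose that, along a sequence $\varepsilon\to0$, the optimum is induced by an obedient policy $\pi^\varepsilon$, under some toll in case (a) and under $t=0$ in case (b). The optimal delays depend only on $b$, so we may replace $\pi^\varepsilon$ by $\mathbb E[\pi^\varepsilon\mid b]$. Since $b$ takes finitely many values, a subsequence converges to a policy $\pi$.

Compare $\pi^\varepsilon$ with a fixed optimal policy of the test instance. The cost of $\pi^\varepsilon$ stays bounded, so its flows outside $\mathcal K$ tend to zero. The same comparison shows that $\pi$ is optimal for the test instance. The costs of the paths of $\mathcal K$ converge to the corresponding costs in $\mathcal H$.

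In case (a), an identity $A_Q-A_P=A_R-A_S$ in $\mathcal H$ also holds in $\mathcal K$. Indeed, the difference between its two sides is a circulation supported on the contracted links, which form a forest. Hence each $\pi^\varepsilon$ satisfies the corresponding inequality (4). So does the limit $\pi$, a contradiction.

In case (b), the constraints (3) with $t=0$ pass to the limit, again a contradiction. Finally, add (8) to each $b_e$, with $M$ large. This gives $b\ge0$ and $D=0$, and changes neither optimality nor obedience. ∎

For a monomial class, we describe test instances by their marginal costs and write $q=1/p$. The constant term of $m_e$ is $b_e$, and the delays follow from (1).

### Proof of necessity in Theorem 1

If (i) and (ii) both fail, one of the following three cases occurs. In each of them we give a test instance with independent prior to which Lemma 4(a) applies.

*1) $\mathcal L$ is not monomial and $\mathcal H_1$ is a minor.* For $\ell\in\mathcal L$, let $\mu(x)=\ell(x)+x\ell'(x)$. Then $\mu'>0$, and we put $\rho_\ell=\ell'/\mu'$ on $(0,1)$.

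Suppose that all the $\rho_\ell$ were equal to one constant $\rho$. Integration would give $\ell=\rho\mu$, that is, $x\ell'=(1/\rho-1)\ell$, and $\mathcal L$ would be monomial. Hence two pairs $(\ell,x)$ give different values of $\rho_\ell(x)$. A third pair with $x$ small enough differs from at least one of them. So we can find $\ell_1,\ell_2\in\mathcal L$ and $x_1,x_2>0$ with
$$x_1+x_2<1,\qquad \rho_{\ell_1}(x_1)<\rho_{\ell_2}(x_2).$$

Use $\ell_1,\ell_2$ on links $1,2$. Choose positive slopes with $a_2x_2\mu_2'(x_2)<a_1x_1\mu_1'(x_1)$. For a large constant $\lambda$, put $b_i=\lambda-a_i\mu_i(x_i)\ge0$ for $i=1,2$. Link $3$ has zero slope, and $b_3$ equals $\lambda$ or $\lambda+\varepsilon$ with equal probability.

For small $\varepsilon$, the optimal flows on links $i=1,2$ solve $m_i=b_3$. At $b_3=\lambda$ they equal $x_i$, and
$$\frac{d\tau_i}{db_3}=\rho_{\ell_i}(x_i),\qquad \frac{d\log f_i}{db_3}=\frac1{a_ix_i\mu_i'(x_i)} .$$
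Thus $\tau_1-\tau_2$ is strictly smaller in the high state. Moreover, recommendation $2$ gives this state a strictly larger posterior probability than recommendation $1$ does. It follows that $\mathbb E_2[\tau_1-\tau_2]<\mathbb E_1[\tau_1-\tau_2]$, which violates (4) for $(2,1,1,2)$.

*2) $\mathcal L$ is monomial and $\mathcal H_2$ is a minor.* Define
$$\kappa=2^{-q-1},\qquad\gamma=4^{-q}\kappa,\qquad\eta=2^{-q-1}\gamma,\qquad\beta=3-\Big(\frac{\gamma}{2\kappa}\Big)^p>0,$$
and let
$$m_1=\Big(\frac{f_1}\gamma\Big)^p,\quad m_2=b_2,\quad m_3=1+\Big(\frac{f_3}\eta\Big)^p,\quad m_4=b_4+\Big(\frac{f_4}\kappa\Big)^p,\quad m_5=4 .$$
Here $b_2$ is uniform on $\{2,3\}$. Independently, $b_4=\beta$ with probability $\varepsilon$, and $b_4=0$ otherwise.

Put $V=4-b_2$ if $b_4=0$, and $V=3$ if $b_4=\beta$. Consider the flow
$$f_1=\gamma(4-V)^q,\qquad f_3=\eta(V-1)^q,\qquad f_4=\kappa(V-b_4)^q,$$
with $f_2=f_3+f_4-f_1$ and $f_5=1-f_3-f_4>0$. Its values are:

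| State | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|
| $b_4=0,\ b_2=2$ | $\eta+2^q(\kappa-\gamma)>0$ | $\eta$ | $1/2$ |
| $b_4=0,\ b_2=3$ | $\kappa-3^q\gamma>0$ | $0$ | $\kappa$ |
| $b_4=\beta$ | $0$ | $\gamma/2$ | $\gamma/2$ |

In all states $m_3=m_4=V$ and $m_1=4-V\le m_2$, with $m_1=m_2$ when $b_4=0$. So this flow is optimal. It is the only optimal flow, because links $1,3,4$ have positive slopes.

Suppose that an optimal policy satisfies all the inequalities (4). When $b_4=\beta$, it recommends path $14$ to a positive mass of users and does not recommend path $23$. By (1), $\tau_4-\tau_3=p(b_4-1)/(p+1)$ in every state. If path $23$ were ever recommended, (4) for $(23,24,14,13)$ would give
$$0=\mathbb E_{23}[b_4]\ge\mathbb E_{14}[b_4]>0.$$
Therefore $\pi_{23}=0$, so that $\pi_{13}=f_3$ and $\pi_{24}=f_2$. Now (4) for $(13,23,24,14)$ reads
$$\frac{\mathbb E[f_3(\tau_2-\tau_1)]}{\mathbb E[f_3]}\ge\frac{\mathbb E[f_2(\tau_2-\tau_1)]}{\mathbb E[f_2]} .$$
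When $b_4=0$, we have $\tau_2-\tau_1=p\,b_2/(p+1)$. As $\varepsilon\to0$, the left-hand side tends to $2p/(p+1)$. The right-hand side has a strictly larger limit, because $f_2>0$ when $b_4=0$ and $b_2=3$. This is a contradiction for small $\varepsilon$.

*3) $\mathcal L$ is monomial and $\mathcal H_3$ is a minor.* Let the marginal cost be $(4f)^p$ on $(o,u)$ and $(w,d)$, $1$ on $(o,w)$ and $(u,d)$, and $0$ on $(u,w)$. On $(o,d)$ let it be $\beta+f^p$, where $\beta=2-y^p$ and $y$ is uniform on $\{1/2,3/4\}$.

Send $y$ on the direct path $R$, $y-1/2$ on the path $Z=(o,u,w,d)$, and $3/4-y$ on each of the other two paths. Then $(o,u)$ and $(w,d)$ carry $1/4$, and all four paths have marginal cost $2$. This policy is optimal. It is the only optimal one, because the flows on the three links with positive slope determine the path flows.

By (1), $c_R-c_Z=p\beta/(p+1)$. Path $Z$ is recommended only when $\beta$ takes its lower value, whereas $R$ is recommended in both states. Hence (4) fails for $(Z,R,R,Z)$. ∎

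### Proof of necessity in Theorem 2

Let $\mathcal G$ have at least three paths. By Lemma 2, either $\mathcal H_1$ is a minor, or there are two blocks with two paths each. In the latter case, $\mathcal H_2$ without link $5$ is a minor.

In both cases we use one function $\ell\in\mathcal L$, positive slopes, and two equally likely states. We prescribe the flow in each state and choose $b\ge0$ so that every link has marginal cost equal to a large constant $\lambda$. The prescribed flow is then the optimum, and $\tau_e=\lambda-\xi_e$ is strictly decreasing in the prescribed value of $f_e$.

On $\mathcal H_1$, prescribe $(0.4,0.1,0.5)$ in the first state and $(0.6,0.2,0.2)$ in the second. For $a_1/a_2$ large, $\tau_1-\tau_2$ is smaller in the second state. The likelihood ratio of that state is $2$ after recommendation $2$, and $3/2$ after recommendation $1$. So (4) fails for $(2,1,1,2)$.

On $\mathcal H_2$ without link $5$, prescribe $(f_1,f_3)=(0.6,0.8)$ in the first state and $(0.4,0.2)$ in the second. For every optimal policy, $\pi_{23}-\pi_{14}=f_3-f_1$ takes both signs, so both paths are recommended. The differences $\tau_2-\tau_1$ and $\tau_4-\tau_3$ are both larger in the first state. Hence (4) for $(14,24,23,13)$ and for $(23,24,14,13)$ forces recommendations $14$ and $23$ to have the same posterior. Then $\pi_{14}$ and $\pi_{23}$ are proportional, and their difference cannot change sign.

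Lemma 4(a) completes the proof. ∎

### Proof of Theorem 3(b)

We give test instances with independent prior to which Lemma 4(b) applies.

*1) The network $\mathcal H_3$.* Let the marginal cost be $(f/2)^p$ on $(o,u)$ and $(w,d)$, $f^p$ on $(o,w)$ and $(o,d)$, $0$ on $(u,w)$, and $\beta+f^p$ on $(u,d)$.

Let $y_0\in(0,1/3)$ solve $(1-3y_0)^p=2y_0^p$. For $y$ near $y_0$, put $V=(1-3y)^p-y^p$ and
$$f_{ow}=y,\quad f_{ou}=2y,\quad f_{od}=1-3y,\quad f_{wd}=2V^q,\quad f_{ud}=3y-2V^q,$$
with $f_{uw}=f_{ou}-f_{ud}$. At $y_0$ we have $f_{ud}=f_{uw}=y_0$, so all these flows are positive near $y_0$. All four paths have the same marginal cost when $\beta=V-f_{ud}^p$. This value of $\beta$ is continuous and strictly decreasing in $y$, and it vanishes at $y_0$.

Let $\beta=\pm\varepsilon$ with equal probability, for small $\varepsilon$. The optimal flow $y$ on $P=(o,w,d)$ is larger when $\beta=-\varepsilon$. For $Q=(o,u,d)$, (1) gives $c_Q-c_P=p\beta/(p+1)$. Thus $\mathbb E[\pi_P(c_Q-c_P)]<0$, and obedience fails.

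*2) The network $\mathcal H_2$, with $p>1$.* We start from a deterministic instance. For parameters $s\in(0,1)$, $\eta>0$ and $\beta\ge0$, put $x_0=(1-s)/(2-s)$ and
$$m_1=\Big(\frac{f_1}{1-s}\Big)^p,\quad m_2=\Big(\frac{f_2}s\Big)^p-\beta,\quad m_3=\Big(\frac{f_3}\eta\Big)^p,\quad m_4=f_4^p-x_0^p,\quad m_5=f_5^p .$$
Let $f$ be its optimum. Let $g$ and $h$ be the optima after deleting link $2$ and link $4$, respectively. Sending $x_0$ on path $14$ and $1-x_0$ on link $5$ gives $m_1=m_5$ and $m_3=m_4=0$. This flow is therefore $g$, and $g_3=0$.

We claim that the parameters can be chosen, with $\beta>0$, so that
$$f_1,f_2,f_4>0,\qquad f_3>(1+q)h_2.\tag{9}$$

First let $\beta=0$. A total flow $x$ through $v$ is split between links $1$ and $2$ in proportions $1-s$ and $s$, at marginal cost $x^p$. If link $3$ is used, then $m_3\le m_5\le1$, so its flow is at most $\eta$. In particular $h_2=sh_3\le s\eta$.

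As $\eta\to0$, the flow of $f$ through $v$ tends to the solution $x_1$ of
$$2x_1^p-x_0^p=(1-x_1)^p .$$
For small $s$, we have $x_0=1/2-s/4+O(s^2)$ and $x_1=1/2-s/12+O(s^2)$. Hence $m_4$ tends to $x_1^p-x_0^p$, which is positive and of exact order $s$. Links $3$ and $4$ are then both used, and $f_3/\eta\to(x_1^p-x_0^p)^q$. Since $q<1$, this limit exceeds $(1+q)s$ for small $s$. Fix such an $s$, and then a small $\eta$. Condition (9) holds at $\beta=0$, and by continuity at some $\beta>0$. This proves the claim.

Now make $b_2$ and $b_4$ independent and of mean zero. Each keeps its value, $-\beta$ or $-x_0^p$, with probability $1-\varepsilon$. Otherwise it takes the high value $\beta(1-\varepsilon)/\varepsilon$ or $x_0^p(1-\varepsilon)/\varepsilon$, respectively. For small $\varepsilon$, the optimum does not use a link whose value is high.

Let an optimal policy be obedient, and let $\pi^0$ be its value in the state where both links are low. By (1) and (9), in that state
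$$\tau_2-\tau_1=-\frac{\beta}{1+q},\qquad \tau_4-\tau_3=-\frac{x_0^p}{1+q}.$$

Consider (3) for the deviation from $13$ to $23$. The state where only link $2$ is high contributes nothing, because $g_3=0$. The state where only link $4$ is high contributes $O(\varepsilon)$, and the state where both are high contributes $\varepsilon^2O(1/\varepsilon)$. Therefore $\pi^0_{13}=O(\varepsilon)$.

Next consider the deviation from $23$ to $24$. Path $23$ is not recommended when link $2$ is high, and it carries $h_2$ when only link $4$ is high. So (3) gives
$$-\frac{x_0^p}{1+q}\,\pi^0_{23}+x_0^p\,h_2+O(\varepsilon)\ge0 .$$
Together,
$$f_3=\pi^0_{13}+\pi^0_{23}\le(1+q)h_2+O(\varepsilon),$$
which contradicts (9) for small $\varepsilon$. ∎
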